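# Order-Optimal Scaling Factors for Safe Multi-Task Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe multi-task Bayesian optimization needs an error bound that remains valid when the correlation between the tasks is unknown. The robust scaling factor of Lübsen and Eichler can grow polynomially with the number of supplementary evaluations. We give a factor that is valid at all iterations under arbitrary adaptive sampling and has order $(1+D)\ln N$. Here $N$ counts all evaluations, and $D$ is the effective dimension of the primary inputs alone. A matching worst-case lower bound shows that this order is optimal, including the logarithm. The underlying confidence band also has the optimal worst-case cumulative squared width up to logarithms. Every band obtained by scaling the posterior standard deviation misses that rate by a polynomial factor.

&nbsp;

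Tuning a controller on a real plant is slow, and a poor choice of parameters can cause damage. Bayesian optimization (BO) addresses the first difficulty by fitting a Gaussian process (GP) to the evaluations made so far. Multi-task BO [1], [2] adds cheap supplementary tasks, such as simulations, whose correlation with the primary task is learned from data. Safe BO [3] addresses the second difficulty by evaluating only inputs that are certified by a uniform error bound. In its usual form [4], [5], such a bound states that, with high probability,

$$|f(x)-\mu(x)|\le\beta^{1/2}\sigma(x)+\psi\qquad\text{for all }x,\tag{1}$$

where $\psi$ is a small discretization term. If $f$ is drawn from a known GP, a scaling factor $\beta$ of order $\ln N$ suffices after $N$ evaluations. For Matérn kernels this order is necessary [6].

Robust versions of (1) were developed for unknown lengthscales in [7] and for unknown correlation matrices in [8]. Our starting point is the main theorem of Lübsen and Eichler [9]. It concerns a kernel $\Sigma k$, a confidence set $\mathcal C_\rho$ for $\Sigma$, and a matrix $\Sigma'\in\mathcal C_\rho$ used for inference. It establishes (1) at a single iteration with the factor $(\nu+\gamma\beta^{1/2})^2$, where

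$$\gamma^2=\max_{\Sigma\in\mathcal C_\rho}\|\Sigma'^{-1}\Sigma\|_2,\qquad \nu^2=\max_{\Sigma\in\mathcal C_\rho}\Big\{\|\mu^{\Sigma'}-\mu^{\Sigma}\|^2_{\mathcal H_{\Sigma'}}+\sigma_\epsilon^{-2}\sum_{i=1}^N\|\mu^{\Sigma'}(x_i)-\mu^{\Sigma}(x_i)\|_2^2\Big\}.\tag{2}$$

Here $\mathcal H_{\Sigma'}$ is the reproducing kernel Hilbert space (RKHS) of $\Sigma'k$, and $\sigma_\epsilon^2$ is the noise variance. As Section III shows, $\nu$ can grow polynomially in $N$ before the primary task has been evaluated at all. Additional simulations then weaken the safety certificate.

Related work on unknown hyperparameters concentrates on regret. Finite families of priors are treated in [10], [11]. The closest recent work is that of Wang [12], who studies maximum likelihood estimation for a single Matérn task. The squared prediction discrepancies at the queried inputs are shown there to sum to $O(\ln^4N)$. A logarithmic scaling factor over the whole domain is obtained under additional conditions on how fast the hyperparameters are learned. For a deterministic function in an RKHS, adaptive sampling is known to inflate confidence intervals [13], [14].

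This manuscript makes the following contributions.

1. A scaling factor of order $(1+D)\ln N$ is derived for every adaptive query rule (Theorem 5). It never exceeds the factor of [9] when both use the same confidence set and the same $\beta$. No identifiability of the hyperparameters is assumed.
2. The factor is shown to be $O(\ln N)$ for fixed primary inputs, and under every query rule for Matérn kernels of smoothness below one (Corollary 7).
3. For kernels of smoothness $r$ in dimension $d$, the squared widths of the band at $N_1$ primary queries sum to $O(N_1^{d/(2r+d)}\ln^2N)$ (Corollary 8).
4. The first order is shown to be optimal, and the third optimal up to logarithms. For bands of the form (1), the worst-case sum is at least of order $\min\{N_1,N_1^{2d/(2r+d)}\}$ (Theorem 9).

## I. Fundamentals

### A. Gaussian Processes

Let $\mathcal X\subseteq[0,1]^d$ be compact, and let $\bar k$ be a scalar kernel with RKHS $\mathcal H$ and feature map $\varphi(x)=\bar k(\cdot,x)$. Consider inputs $X=(x_1,\dots,x_n)$ with Gram matrix $K$, and noise variance $\sigma_\epsilon^2>0$. The posterior variance is

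$$s^2(x)=\min_{w\in\mathbb R^n}\Big\{\Big\|\varphi(x)-\sum_iw_i\varphi(x_i)\Big\|^2+\sigma_\epsilon^2\|w\|_2^2\Big\}.\tag{3}$$

The posterior mean is $\sum_iw_iy_i$, with the minimizing weights. We write $k_1\preceq k_2$ if $k_2-k_1$ is positive semidefinite. Formula (3) holds for kernels on any set and has two standard consequences:

$$g(x)^2\le s^2(x)\Big(\|g\|^2+\sigma_\epsilon^{-2}\sum_ig(x_i)^2\Big)\qquad\text{for }g\in\mathcal H,\tag{4}$$

$$k_1\preceq\gamma^2k_2\ \text{ and }\ \gamma\ge1\quad\Longrightarrow\quad s_1\le\gamma s_2.\tag{5}$$

The first follows from Cauchy–Schwarz, and the second from comparing the objectives in (3).

The *effective dimension* of $X$ is $D(X)=\operatorname{tr}\big(K(K+\sigma_\epsilon^2I)^{-1}\big)\le\operatorname{rank}K$. Since $\ln(1+\lambda)\le\frac{\lambda}{1+\lambda}(1+\ln(1+\lambda))$ for $\lambda\ge0$,

$$\ln\det(I+\sigma_\epsilon^{-2}K)\le D(X)\big(1+\ln(1+\sigma_\epsilon^{-2}\|K\|_2)\big).\tag{6}$$

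### B. Multi-Task Gaussian Processes

An evaluation is indexed by $a=(x,z)\in\mathcal A=\mathcal X\times\{1,\dots,u\}$, where $z=1$ is the primary task. The hyperparameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$. Under $\mathbb P_\theta$, the function $f:\mathcal A\to\mathbb R$ is a centered GP with kernel $K_\theta$ and continuous paths. The intrinsic co-regionalization model (ICM) has $\theta=\Sigma$ and $K_\Sigma((x,z),(x',z'))=\Sigma_{zz'}k(x,x')$, abbreviated $\Sigma k$.

A *query rule* chooses $a_t=(x_t,z_t)$ as a measurable function of the past and of an independent random seed. It observes $y_t=f(a_t)+\epsilon_t$ with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$. The seed and the first $t$ evaluations generate $\mathcal F_t$.

Given $\mathcal F_t$, the function $f$ is a GP under $\mathbb P_\theta$, with the usual posterior mean $\mu_t^\theta$ and standard deviation $\sigma_t^\theta$. The likelihood is

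$$\mathcal L_t(\theta)=\mathcal N(y_{1:t};0,\mathbf K_\theta+\sigma_\epsilon^2I),$$

where $\mathbf K_\theta$ is the Gram matrix of $a_1,\dots,a_t$. For a hyper-prior $\pi$ on $\Theta$, put $\mathbb P_\pi=\int\mathbb P_\theta\,d\pi$ and $\bar{\mathcal L}_t=\int\mathcal L_t\,d\pi$. The query rule does not depend on $\theta$, so the density of $\mathbb P_\pi$ with respect to $\mathbb P_\theta$ on $\mathcal F_t$ is $\bar{\mathcal L}_t/\mathcal L_t(\theta)$.

## II. Safe Bayesian Optimization

Section II-A constructs a band from the primary data alone that is valid for every hyperparameter. Section II-B defines the multi-task band and shows that it lies essentially inside every band of sufficiently high coverage. Together these facts bound the multi-task scaling factor.

**Assumption 1.** There are a scalar kernel $\bar k$ with feature map $\varphi$ and constants $L\ge1$, $\alpha\in(0,1]$, $c_\pi>0$, $q>0$ such that, for all arguments:

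- **(a)** $K_\theta\preceq I\bar k$, $\ \|\varphi(x)\|\le L$, and $\|\varphi(x)-\varphi(x')\|\le L\|x-x'\|_\infty^\alpha$;
- **(b)** $|K_\theta(a,a')-K_\vartheta(a,a')|\le L\|\theta-\vartheta\|_\infty$;
- **(c)** $\pi\{\vartheta:\|\vartheta-\theta\|_\infty\le\varrho\}\ge c_\pi\varrho^q$ for $\theta\in\Theta$ and $0<\varrho\le1$.

Some statements also use a lower bound, with a constant $c_0\in(0,1]$:

$$K_\theta\succeq c_0I\bar k\qquad\text{for all }\theta\in\Theta.\tag{7}$$

The setting of [9] is an ICM with a smooth base kernel and a compact set of positive definite matrices. It satisfies (a), (b) and (7), with $\bar k$ a multiple of $k$. Sums of such models also qualify. So do Matérn base kernels with an unknown lengthscale in a compact subset of $(0,\infty)$, because their spectral densities are uniformly comparable.

Condition (c) does not restrict the true hyper-prior, since our guarantees hold for each fixed $\theta^*\in\Theta$. It can always be enforced, with $q=p+1$, by mixing $\pi$ with $\sum_{j\ge1}2^{-j}\pi_j$, where $\pi_j$ is uniform on a minimal $2^{-j}$-net of $\Theta$.

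Throughout, $C$ and $c$ denote positive constants that may change between lines. They depend only on $d,u,\sigma_\epsilon$ and on the constants in the hypotheses being used.

### A. Single-Task

The first lemma is standard dyadic chaining; a similar form appears in [15, Lemma 7]. Its proof is in the Appendix.

**Lemma 2.** For every $M\ge2$ there is a set $\mathcal I_M\subseteq\mathcal X$ with at most $2^dM^{d/\alpha}$ points and the following property. Let $Z$ be a centered GP on $\mathcal A$ with continuous paths, kernel $\preceq I\bar k$ and standard deviation $\sigma_Z$. Let $\kappa\in(0,1)$ and $b^2=2\ln(2^{d+1}uM^{d/\alpha}/\kappa)$. With probability at least $1-\kappa$, for every $(x,z)$:

**(i)** some $\bar x\in\mathcal I_M$ satisfies $\|x-\bar x\|_\infty^\alpha\le2/M$ and $|Z(x,z)-Z(\bar x,z)|\le4Lb/M$;

**(ii)** $|Z(x,z)|\le b\,(\sigma_Z(x,z)+6L/M)$.

Primary inputs may be chosen from supplementary data, which carry information about $f(\cdot,1)$. The single-task posterior is therefore not a conditional distribution in general, and Lemma 2 cannot be applied to it. We need a bound that holds for all designs at once.

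The proof of the next lemma uses a determinantal sampling identity from [16], which we rederive. Its remaining steps are in the spirit of sample compression [17] and of $f/P$-greedy interpolation [18].

**Lemma 3.** Let $\mathcal I\subseteq\mathcal X$ be finite and nonempty, and let $h$ be a centered scalar GP with kernel $\preceq\bar k$. Let $\kappa\in(0,1)$ and $b^2=8\ln(3|\mathcal I|/\kappa)$. With probability at least $1-\kappa$, simultaneously for all $n$, $X\in\mathcal I^n$, $x\in\mathcal I$ and $w\in\mathbb R^n$,

$$\Big|h(x)-\sum_iw_ih(x_i)\Big|^2\le b^2\big(1+2D(X)\big)\Big(\Big\|\varphi(x)-\sum_iw_i\varphi(x_i)\Big\|^2+\sigma_\epsilon^2\|w\|_2^2\Big).$$

*Proof.* Let $\Psi$ have the columns $\varphi(x)$, $x\in\mathcal I$, and put $\xi=\Psi(\Psi^*\Psi)^+h|_{\mathcal I}$. The covariance of $h|_{\mathcal I}$ is at most $\Psi^*\Psi$. Hence $\xi$ is centered Gaussian with covariance at most the identity, and $h=\langle\xi,\varphi(\cdot)\rangle$ on $\mathcal I$ almost surely.

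For $S\subseteq\mathcal I$, let $g_S$ be the orthogonal projection of $\xi$ onto the span of $\varphi(S)$. Let $P_S(x')$ be the distance of $\varphi(x')$ from that span.

*Step 1: the event.* We have $\mathbb E\exp(\|g_S\|^2/4)\le2^{|S|/2}$. By Markov's inequality and a union bound,

$$\|g_S\|^2\le b^2|S|/2\qquad\text{for all }S\subseteq\mathcal I,\tag{8}$$

except with probability $\sum_{j\ge1}(\sqrt2\,|\mathcal I|e^{-b^2/8})^j\le\kappa$. Fix a realization satisfying (8).

*Step 2: approximation in $\mathcal H$.* We claim that for every $S_0\subseteq\mathcal I$ there is $g\in\mathcal H$ with

$$\|g\|^2\le b^2|S_0|\qquad\text{and}\qquad|h-g|\le bP_{S_0}\ \text{ on }\mathcal I.\tag{9}$$

Let $S$ maximize $\|g_S\|^2-b^2|S|$ subject to $S_0\subseteq S\subseteq\mathcal I$, and take $g=g_S$. The maximum is at least $-b^2|S_0|$, and by (8) it is at most $-b^2|S|/2$. Thus $|S|\le2|S_0|$, and (8) gives the norm bound.

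If $P_S(x')=0$, then $h(x')=g(x')$. Otherwise, adding $x'$ to $S$ increases $\|g_S\|^2$ by $(h(x')-g(x'))^2/P_S(x')^2$. By maximality this increase is at most $b^2$. Since $P_S\le P_{S_0}$, (9) follows.

*Step 3: a small subdesign.* Fix $X$ and put $G=\sigma_\epsilon^{-2}K$. Draw $T\subseteq\{1,\dots,n\}$ with probability $\det G_T/\det(I+G)$, where $G_T$ is the principal submatrix. Differentiating $\det(I+\lambda G)=\sum_T\lambda^{|T|}\det G_T$ at $\lambda=1$ gives $\mathbb E|T|=D(X)$.

Write $P_T$ for $P_{\{x_i:i\in T\}}$. It vanishes at $x_i$ for $i\in T$, while $\sigma_\epsilon^{-2}P_T(x_i)^2\det G_T=\det G_{T\cup\{i\}}$ for $i\notin T$. Summing over $T$ and $i$ gives $\mathbb E\sum_i\sigma_\epsilon^{-2}P_T(x_i)^2=\mathbb E|T|$. Hence some $T$ satisfies

$$|T|+\sigma_\epsilon^{-2}\sum_iP_T(x_i)^2\le2D(X).$$

*Step 4: conclusion.* Apply (9) with $S_0=\{x\}\cup\{x_i:i\in T\}$. Then $g(x)=h(x)$ and

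$$\|g\|^2+\sigma_\epsilon^{-2}\sum_i(h-g)(x_i)^2\le b^2(1+2D(X)).$$

The claim follows by applying Cauchy–Schwarz to

$$h(x)-\sum_iw_ih(x_i)=\Big\langle g,\varphi(x)-\sum_iw_i\varphi(x_i)\Big\rangle-\sum_iw_i(h-g)(x_i).\qquad\blacksquare$$

A *selection* marks some of the primary evaluations. Whether evaluation $t$ is marked must be $\mathcal F_{t-1}$-measurable. The *full selection* marks all primary evaluations. Given a selection, let $\hat f_t$, $s_t$ and $D_t$ be the posterior mean, standard deviation and effective dimension computed with $\bar k$ from the marked evaluations up to time $t$.

**Proposition 4.** Let Assumption 1(a) hold. Fix $\theta$, a query rule, a selection, $N\ge2$ and $\kappa\in(0,1)$. With $\mathbb P_\theta$-probability at least $1-\kappa$, for all $t\le N$ and $x\in\mathcal X$,

$$|f(x,1)-\hat f_t(x)|\le C\sqrt{(1+D_t)\ln(N/\kappa)}\;s_t(x)+1/N.$$

*Proof.* Let $h=f(\cdot,1)$, and let $w$ minimize (3) for the marked inputs. The error is

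$$\Big(h(x)-\sum_iw_ih(x_i)\Big)-\sum_iw_i\epsilon_i.$$

For the noise, we use the self-normalized inequality in Hilbert space [19], [20]. For predictable vectors $v_i\in\mathcal H$ and $V_t=\sigma_\epsilon^2I+\sum_{i\le t}v_iv_i^*$, it states that, with probability at least $1-\kappa/3$,

$$\Big\|V_t^{-1/2}\sum_{i\le t}\epsilon_iv_i\Big\|^2\le\sigma_\epsilon^2\big(\ln\det(\sigma_\epsilon^{-2}V_t)+2\ln(3/\kappa)\big)\qquad\text{for all }t.$$

Use the filtration generated by $f$ and $\mathcal F_t$. Take $v_i=\varphi(x_i)$ for marked $i$, and $v_i=0$ otherwise. Then

$$\sum_iw_i\epsilon_i=\Big\langle\varphi(x),V_t^{-1}\sum_{i\le t}\epsilon_iv_i\Big\rangle,\qquad s_t(x)=\sigma_\epsilon\|V_t^{-1/2}\varphi(x)\|.$$

Cauchy–Schwarz and (6) bound the noise term as claimed.

For the first term, (3) gives $\sigma_\epsilon\|w\|_2\le L$, so $1+\|w\|_1\le C\sqrt N$. Put $M=C_1(N/\kappa)^4$ with a large constant $C_1$. Apply Lemma 2 to $f$ and Lemma 3 to $\mathcal I_M$, each with failure probability $\kappa/3$. Both values of $b$ are at most $C\sqrt{\ln M}$.

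Round $x$ and the $x_i$ as in Lemma 2(i). Each feature moves by at most $2L/M$, and each value of $h$ by at most $C\sqrt{\ln M}/M$. The Gram matrix moves by at most $4L^2N/M$ in norm. By Weyl's inequality, the effective dimension moves by at most $4L^2N^2/(\sigma_\epsilon^2M)\le1$. Lemma 3, applied to the rounded points with the unchanged weights, and $D_t\le N$ now give

$$\Big|h(x)-\sum_iw_ih(x_i)\Big|\le C\sqrt{(1+D_t)\ln M}\;s_t(x)+CN\sqrt{\ln M}/M.$$

Here $C$ does not depend on $C_1$. Since $\sqrt{\ln M}/M\le M^{-1/2}$, the last term is at most $1/N$ for large $C_1$. $\blacksquare$

### B. Multi-Task

Fix $\delta,\rho\in(0,1)$. For the hyperparameter we use the likelihood-mixing confidence set [21], [22],

$$\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\ge\rho\bar{\mathcal L}_t\}.$$

This set is compact and contains every maximum likelihood estimate. Its complement has hyper-posterior mass at most $\rho$, so it is an admissible $\mathcal C_\rho$ in (2). Put

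$$\beta_t=2\ln\frac{2^{d+1}u\,(t+2)^{2+d/\alpha}}{\delta},\qquad\psi_t=\frac{6L\beta_t^{1/2}}{t+2}.$$

As is done for finitely many priors in [10], we take the envelope over the plausible models:

$$\mathcal B_t(a)=\Big[\min_{\theta\in\mathcal C_t}\big(\mu_t^\theta(a)-\beta_t^{1/2}\sigma_t^\theta(a)\big),\ \max_{\theta\in\mathcal C_t}\big(\mu_t^\theta(a)+\beta_t^{1/2}\sigma_t^\theta(a)\big)\Big].$$

Let $W_t(x)$ be the length of $\mathcal B_t(x,1)$. For a model $\theta'\in\mathcal C_t$ used for inference, the scaling factor $\bar\beta_t(\theta')$ is the least nonnegative number such that

$$|y-\mu_t^{\theta'}(x,1)|\le\bar\beta_t(\theta')^{1/2}\sigma_t^{\theta'}(x,1)+\psi_t\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal B_t(x,1).$$

It is infinite if no such number exists. The main result is stated for the primary task. By relabeling, it applies to every other task with that task's own effective dimension.

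**Theorem 5.** Let Assumption 1 hold. Fix $\theta^*\in\Theta$, a query rule, $N\ge2$ and $\eta\in(0,1)$, and put $\ell=\ln(N/(\delta\rho\eta))$. The following hold under $\mathbb P_{\theta^*}$.

**(i)** With probability at least $1-\delta-\rho$, the value $f(a)$ lies within $\psi_t$ of $\mathcal B_t(a)$ for all $t\ge0$ and $a\in\mathcal A$. In particular, for all $t$, all $x$ and all $\theta'\in\mathcal C_t$ with a finite factor,

$$|f(x,1)-\mu_t^{\theta'}(x,1)|\le\bar\beta_t(\theta')^{1/2}\sigma_t^{\theta'}(x,1)+2\psi_t.$$

**(ii)** For each selection, with probability at least $1-\eta$,

$$W_t(x)\le C\sqrt{(1+D_t)\,\ell}\;s_t(x)+\psi_t\qquad\text{for all }t\le N,\ x\in\mathcal X.$$

**(iii)** Suppose (7) holds, and let $D_t$ refer to the full selection. With probability at least $1-\eta$,

$$\bar\beta_t(\theta')\le C(1+D_t)\,\ell\qquad\text{for all }t\le N,\ \theta'\in\mathcal C_t.$$

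**(iv)** In the ICM with positive definite matrices, $\bar\beta_t(\Sigma')\le(\nu+\gamma\beta_t^{1/2})^2$ for every data set, where $\nu$ and $\gamma$ are given by (2) with $\mathcal C_\rho=\mathcal C_t$.

One more lemma is needed. It says that $\mathcal B_t$ is essentially contained in every band with polynomially small failure probability, however that band is constructed. Transferring events through a likelihood ratio is a classical device, which is also used in [12].

**Lemma 6.** In the setting of Theorem 5 there is a constant $C_0$ with the following property. Let $t\le N$, and let $J(a)$, $a\in\mathcal A$, be $\mathcal F_t$-measurable closed intervals with

$$\mathbb P_\pi\{f(a)\in J(a)\text{ for all }a\}\ge1-e^{-C_0\ell}.$$

Then, with $\mathbb P_{\theta^*}$-probability at least $1-\eta$, we have $\mathcal B_t(a)\subseteq J(a)+[-1/N,1/N]$ for all $a$.

*Proof.* Integrating the tail bound of Lemma 2(ii) with $M=2$ gives $\mathbb E_{\theta^*}\sup f^2\le C$. By Markov's inequality, the event $E=\{\|y_{1:t}\|_2^2\le CN/\eta\}$ has $\mathbb P_{\theta^*}$-probability at least $1-\eta/2$.

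Let $\|\theta-\vartheta\|_\infty\le\varrho$ and $A_\theta=\mathbf K_\theta+\sigma_\epsilon^2I$. Assumption 1(b) gives $\|A_\theta-A_\vartheta\|_2\le NL\varrho$, and hence

$$\|A_\theta^{-1}-A_\vartheta^{-1}\|_2\le\sigma_\epsilon^{-4}NL\varrho,\qquad|\ln\det A_\theta-\ln\det A_\vartheta|\le\sigma_\epsilon^{-2}N^2L\varrho.$$

On $E$, each of $\ln\mathcal L_t$, $\mu_t(a)$ and $\sigma_t(a)^2$ therefore differs between $\theta$ and $\vartheta$ by at most $CN^3\varrho/\eta$.

Note that $\beta_t\le C\ell$. We can thus choose $\varrho=e^{-C\ell}$ such that, on $E$, the log-likelihood changes by at most $1$ and the endpoints $\mu_t(a)\pm\beta_t^{1/2}\sigma_t(a)$ change by at most $1/N$. With $\omega=c_\pi\varrho^q/e$, Assumption 1(c) gives

$$\int_{\|\vartheta-\theta\|_\infty\le\varrho}\mathcal L_t(\vartheta)\,d\pi(\vartheta)\ge\omega\mathcal L_t(\theta)\qquad\text{on }E,\text{ for all }\theta\in\Theta.\tag{10}$$

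Let $F=\mathbb P_\pi\{f(a)\notin J(a)\text{ for some }a\mid\mathcal F_t\}$, so that $\mathbb E_\pi F\le e^{-C_0\ell}$. Suppose that $E$ occurs and that the inclusion fails at some $a$. Then an endpoint belonging to some $\theta\in\mathcal C_t$ is more than $1/N$ away from $J(a)$.

For every $\vartheta$ within $\varrho$ of $\theta$, the corresponding endpoint lies outside $J(a)$. One of the two closed half-lines starting at that endpoint is disjoint from $J(a)$. Under the posterior for $\vartheta$, this half-line contains $f(a)$ with probability at least $\Phi(-\beta_t^{1/2})$, where $\Phi$ is the standard normal distribution function. By (10) and $\theta\in\mathcal C_t$, these $\vartheta$ have hyper-posterior mass at least $\rho\omega$. Consequently,

$$F\ge F_0:=\rho\,\omega\,\Phi(-\beta_t^{1/2}).$$

Applying (10) at $\theta^*$ gives $\mathcal L_t(\theta^*)/\bar{\mathcal L}_t\le1/\omega$ on $E$. Therefore

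$$\mathbb P_{\theta^*}(E\cap\{F\ge F_0\})\le\frac{\mathbb P_\pi(F\ge F_0)}{\omega}\le\frac{e^{-C_0\ell}}{\omega F_0}.$$

Since $\Phi(-b)\ge(2\pi)^{-1/2}e^{-b^2-1}$ for $b\ge0$, we have $\omega F_0\ge e^{-C\ell}$. The right side is thus at most $\eta/2$ for large $C_0$. $\blacksquare$

*Proof of Theorem 5.* **(i)** Under $\mathbb P_{\theta^*}$, the ratio $\bar{\mathcal L}_t/\mathcal L_t(\theta^*)$ is a nonnegative martingale that starts at one. By Ville's inequality, $\theta^*\in\mathcal C_t$ for all $t$ with probability at least $1-\rho$.

Given $\mathcal F_t$, the residual $f-\mu_t^{\theta^*}$ is a centered GP with kernel $\preceq I\bar k$. Apply Lemma 2(ii) with $M=t+2$ and $\kappa=\delta/(t+2)^2$. These failure probabilities sum to less than $\delta$.

**(ii)** Let $J(x,1)$ be the interval of Proposition 4 with $\kappa=e^{-3C_0\ell}$, and let $J(x,z)=\mathbb R$ for $z\ne1$. This band has coverage at least $1-\kappa$ under every $\mathbb P_\theta$, and hence under $\mathbb P_\pi$. Apply Lemma 6 at $t=0,\dots,N$ with $\eta/(N+1)$ in place of $\eta$, which at most triples $\ell$. This gives the claim with the additive term $4/N$, and $4/N\le\psi_t$.

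**(iii)** Under the kernel $I\bar k$ the tasks are independent, so the primary posterior standard deviation is $s_t$. By (5) and (7),

$$s_t(x)\le c_0^{-1/2}\sigma_t^{\theta'}(x,1).\tag{11}$$

Since $\mu_t^{\theta'}(x,1)\in\mathcal B_t(x,1)$, the claim follows from (ii).

**(iv)** Inequality (4), for the kernel $\Sigma'k$ and $g=\mu_t^\Sigma-\mu_t^{\Sigma'}$, gives $|\mu_t^\Sigma-\mu_t^{\Sigma'}|\le\nu\sigma_t^{\Sigma'}$. Moreover, $\Sigma\preceq\gamma^2\Sigma'$ and $\gamma\ge1$, so (5) gives $\sigma_t^\Sigma\le\gamma\sigma_t^{\Sigma'}$. These are the two estimates used in [9], and together they prove the claim. $\blacksquare$

Part (ii) becomes stronger when the selection is local. We say that $\bar k$ has *smoothness* $r$ if there are constants $R,B$ such that, on each cube of side $h\le3$, all features lie within $Bh^r$ of a subspace of dimension at most $R$. By Taylor's theorem, this holds with $r=2$ for kernels that are four times continuously differentiable on the unit cube. It also holds for Matérn kernels with non-integer parameter $r$.

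Projecting onto that subspace splits a Gram matrix of $n$ points into a part of rank at most $R$ and a positive semidefinite part of trace at most $nB^2h^{2r}$. By Weyl's inequality,

$$D(X)\le R+\sigma_\epsilon^{-2}B^2nh^{2r}\qquad\text{for }n\text{ inputs in a cube of side }h.\tag{12}$$

The next two proofs use one selection for each dyadic cube of side at least $\frac12N^{-1/(2r)}$. There are polynomially many such cubes, so the union bound changes $\ell$ only by a constant factor.

**Corollary 7.** In Theorem 5(iii), the bound improves to $\bar\beta_t(\theta')\le C\ell$ in each of the following cases:

**(i)** the times and inputs of the primary evaluations are fixed in advance;

**(ii)** $\bar k$ is a Matérn kernel with parameter $r<1$, and the query rule is arbitrary.

*Proof.* **(i)** The error $f(\cdot,1)-\hat f_t$ is a fixed linear function of $f(\cdot,1)$ and the noise. Under every $\mathbb P_\theta$, it is therefore a centered GP whose kernel is dominated by the posterior kernel of $\bar k$. Lemma 2(ii), with $M=C(N/\kappa)^4$ and a union bound over $t$, gives Proposition 4 without the factor $1+D_t$. The rest of the proof of Theorem 5 is unchanged.

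**(ii)** For a dyadic cube $Q$ of side $h$, let $Q^+$ be the concentric cube of side $3h$. The selection of $Q$ marks the first $\lceil h^{-2r}\rceil$ primary evaluations in $Q^+$. By (12), its effective dimension is at most $C$.

Fix $x$ and $t$. Let $Q\ni x$ be the largest dyadic cube, of side $h$, for which $Q^+$ contains at most $h^{-2r}$ primary evaluations at time $t$. If $h<1$, the selection of the parent of $Q$ is complete, and equal weights in (3) give it a variance of at most $Ch^{2r}$ at $x$. If $h=1$, the empty selection has the same property. Theorem 5(ii) yields $W_t(x)\le C\ell^{1/2}h^r+\psi_t$.

The RKHS of $\bar k$ on $\mathbb R^d$ is the Sobolev space $H^{r+d/2}$, with an equivalent norm. A smooth bump of height one and radius $h$ centered at $x$ is supported in $Q^+$ and has squared norm at most $Ch^{-2r}$. By (4), the full selection satisfies $s_t(x)\ge ch^r$. Now apply (11). $\blacksquare$

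Case (ii) includes the maximum likelihood estimator in the model of [12] when $r<1$. There it gives a logarithmic factor in every dimension, with no condition on the estimation error.

**Corollary 8.** In the setting of Theorem 5, let $\bar k$ have smoothness $r$, and let $N_1$ count the primary evaluations among the first $N$. With probability at least $1-\eta$,

$$\sum_{t\le N,\ z_t=1}\big(W_{t-1}(x_t)+2\psi_{t-1}\big)^2\le CN_1^{d/(2r+d)}\ell^2.$$

*Proof.* The partition argument follows the idea of [23]. The selection of a dyadic cube marks all primary evaluations in it. Assign a primary query $x_t$ to the largest dyadic cube $Q\ni x_t$, of side $h$, that contains at most $h^{-2r}$ earlier primary queries. By (12) and Theorem 5(ii),

$$W_{t-1}(x_t)^2\le C\ell\,s_{t-1}(x_t)^2+2\psi_{t-1}^2,$$

where $s_{t-1}$ refers to the selection of $Q$.

The queries assigned to $Q$ are among the first $\lfloor h^{-2r}\rfloor+1$ primary queries in $Q$. Over those first queries, the terms $\ln(1+\sigma_\epsilon^{-2}s_{t-1}(x_t)^2)$ sum to the log-determinant in (6). Since $s_{t-1}\le L$, (6) and (12) show that their variances sum to at most $C\ell$.

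A cube of side $2^{-j}$, $j\ge1$, is used only if its parent contains more than $2^{2r(j-1)}$ primary queries. For $N_1\ge1$, the number of cubes used is therefore at most

$$1+\sum_{j\ge1}\min\{2^{jd},\,2^dN_12^{-2r(j-1)}\}\le CN_1^{d/(2r+d)}.$$

Finally, $\sum_{t<N}\psi_t^2\le C\ell$. $\blacksquare$

### Practical Considerations

The band is computed from $\mathcal L_t$, $\mu_t^\theta$ and $\sigma_t^\theta$, with explicit $\beta_t$ and $\psi_t$. The constants $C$ and the selections occur only in the analysis. As in (2), an optimization over the confidence set is required. Approximating this optimization by samples is not covered by the theorem.

For a threshold $T$ and a known safe seed set, define $\mathcal S_t$ as the union of the seed set with

$$\{x:\max\mathcal B_t(x,1)+\psi_t\le T\}.$$

By Theorem 5(i), a rule that takes its primary inputs from $\mathcal S_{t-1}$ never violates the threshold, with probability at least $1-\delta-\rho$. Suppose that it also minimizes $\min\mathcal B_{t-1}(x,1)$ over that set. Its regret relative to the best point of $\mathcal S_{t-1}$ is then at most $W_{t-1}(x_t)+2\psi_{t-1}$. On the additional event of Corollary 8, these regrets sum to at most $C\ell N_1^{(r+d)/(2r+d)}$.

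## III. Worst-Case Evaluation

Let $u=2$ and $\sigma_\epsilon=1$, and let $\pi$ be uniform on the two matrices

$$\Sigma_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\Sigma_1=\begin{pmatrix}3/2&1\\1&1\end{pmatrix}.$$

### A. Comparison With the Earlier Factor

Take any base kernel $k$, and evaluate only the supplementary task, on a fixed design $X$. The two likelihoods agree, so every confidence set of posterior mass above $1/2$ contains both matrices. The posterior means differ by $(\mu_2,0)$, where $\mu_2$ is the common supplementary mean. Since $(\Sigma'^{-1})_{11}\ge1$, (2) gives

$$\mathbb E\,\nu^2\ge\mathbb E\|\mu_2\|^2=D(X),$$

with the norm and the effective dimension computed from $k$.

For the kernel and the first stage constructed below, $D(X)=(n+1)/2\asymp N^{d/(2r+d)}$. The factor of [9] thus grows polynomially. On the same data, Theorem 5(iii) gives $O(\ln N)$, because no primary input has been used.

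### B. Lower Bounds

Consider $\mathcal F_t$-measurable intervals with arbitrary centers and half-lengths $H_t(x)$. Call them *valid* if, for each $t$, they contain $f(x,1)$ for all $x$ with $\mathbb P_\pi$-probability at least $0.9$. Call them *scaled* if

$$H_t(x)=b_t\,\sigma_t^{\Sigma'}(x,1)+\chi_t,$$

where $b_t,\chi_t\ge0$ and $\Sigma'\in\{\Sigma_0,\Sigma_1\}$ may depend on the data. The construction below tilts the queries adaptively toward one shared coordinate, in the spirit of the frequentist lower bound in [13].

**Theorem 9.** Let $d,r\ge1$ be integers, and let $n$ be a sufficiently large multiple of $10$. There is an infinitely differentiable base kernel on $[0,1]^d$ for which Assumption 1, (7) and smoothness $r$ hold with constants independent of $n$, and for which the following hold under $\mathbb P_\pi$.

**(i)** For each integer $1\le j\le\sqrt n$, there is a query rule with $N\asymp n^{1+2r/d}$ evaluations and $D_N\le j$. Under this rule, every valid scaled family satisfies, with probability at least $0.3$,

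$$b_N^2\ge c\,j\ln N\qquad\text{or}\qquad\chi_N\ge c.$$

**(ii)** There is a query rule with $N_1\asymp N\asymp n^{1+2r/d}$ such that, with probability at least $0.3$,

$$\sum_{t\le N,\ z_t=1}H_{t-1}(x_t)^2\ge\begin{cases}cN_1^{d/(2r+d)}&\text{for each valid family},\\[2pt]c\min\{N_1,N_1^{2d/(2r+d)}\}&\text{for each valid scaled family}.\end{cases}$$

*Proof.* *The kernel.* Put $m=\lceil n^{2r/d}\rceil$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Fix a smooth map $(\zeta_0,\zeta_1)$ into $\mathbb R^2$ that is compactly supported in $(0,1)^d$ and whose range contains the unit circle.

Place $n$ disjoint cubes of side $h\asymp n^{-1/d}$ in one half of $[0,1]^d$. On cube $i$, in rescaled coordinates, define

$$\phi=m^{-1/2}(\zeta_0e_0+\zeta_1e_i).$$

On the other half, let $\phi$ be $e_0$ times a fixed smooth bump, with $\phi(x_0)=e_0$ at some point $x_0$. Elsewhere let $\phi=0$.

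Since $m^{-1/2}h^{-r}\le C$, the derivatives of $\phi$ up to order $r$ are bounded independently of $n$. Take $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\bar k=3k$. We can write $f(x,z)=\langle w_z,\phi(x)\rangle$, where the pairs $(w_{1,i},w_{2,i})$ are independent $\mathcal N(0,\Sigma_\theta)$ given $\theta\in\{0,1\}$.

*The first stage.* Evaluate task 2 once at $x_0$. For each $i\ge1$, evaluate it $m$ times at a point with feature $m^{-1/2}e_i$. The law of these data does not depend on $\theta$. They yield the sufficient statistic $g=w_2+\mathcal N(0,I)\sim\mathcal N(0,2I)$. Gaussian conditioning gives

$$w_1=\theta g/2+\tilde w,$$

where $\tilde w\sim\mathcal N(0,I)$ is independent of $\theta$ and of the first-stage data.

*The primary queries.* All later queries evaluate task 1 at points with features $m^{-1/2}v_i$, where

$$v_i=\frac{g_ie_0-g_0e_i}{\sqrt{g_0^2+g_i^2}}.$$

Since $v_i\perp g$, these observations carry no information about $\theta$. In the posterior, $\theta$ remains uniform and independent of $\tilde w$. The posterior covariance of $\tilde w$ is $(I+G_t)^{-1}$, where $G_t$ sums $\phi\phi^T$ over the primary queries. Both matrices therefore give the same primary variance $\sigma_t(x)^2=\phi(x)^T(I+G_t)^{-1}\phi(x)$.

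If $G_t\succeq\tau\sum_{i\in S}v_iv_i^T$, minimizing coordinate by coordinate gives

$$\sigma_t(x_0)^{-2}=\min_{\langle w,e_0\rangle=1}w^T(I+G_t)w\ \ge\ \sum_{i\in S}\frac{\tau g_i^2}{g_i^2+(1+\tau)g_0^2}.\tag{13}$$

*Intervals at $x_0$ stay wide.* The posterior of $f(x_0,1)$ is an equal mixture of two Gaussians with standard deviation $\sigma_t(x_0)$, whose means differ by $|g_0|/2$. Let $E\in\mathcal F_t$ be an event of probability at least $0.7$ on which $|g_0|\ge1/6$ and $\sigma_t(x_0)\le1/120$.

On $E$, an interval of half-length below $1/48$ is at distance at least $1/48$ from one of the means. By Chebyshev's inequality, its posterior mass is at most $0.6$. Validity thus implies $\mathbb P_\pi(E\cap\{H_t(x_0)<1/48\})\le0.25$, and hence

$$\mathbb P_\pi\big(E\cap\{H_t(x_0)\ge1/48\}\big)\ge0.45.\tag{14}$$

**(i)** Let $S$ consist of the $j$ indices $i\ge1$ with the largest $|g_i|$, and let $\tau=\lceil\ln n\rceil$. Query the point for each $i\in S$ exactly $\tau m$ times. The primary features span at most $j$ dimensions, so $D_N\le j$. Also $N=1+nm+j\tau m\asymp nm$.

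We have $\mathbb P(g_i^2\ge\ln n)=n^{-1/4-o(1)}$. With probability tending to one, at least $\sqrt n$ indices therefore satisfy $g_i^2\ge\ln n$. Moreover, $\mathbb P(1/6\le|g_0|\le3)>0.8$. Let $E$ be the intersection of these two events.

On $E$, every term in (13) is at least $(\ln n)/19$, so $\sigma_N(x_0)^2\le19/(j\ln n)$. For large $n$, (14) applies and gives

$$b_N\sqrt{19/(j\ln n)}+\chi_N\ge1/48$$

with probability at least $0.45$. Since $\ln N\asymp\ln n$, the claim follows.

**(ii)** Query the point for each $i=1,\dots,n$ exactly $m$ times, and then repeat this entire pass. Thus $N_1=2nm$. Fix a step $t+1$ in the second pass, and let $i$ be its index. Then

$$\sum_lv_lv_l^T\preceq G_t\preceq2\sum_lv_lv_l^T.$$

Let $E$ be the event that the following three conditions hold:

- $|g_0|\ge1/6$;
- $|\langle v_i,e_i\rangle|\ge1/10$;
- at least $n/10$ indices $l\ge1$ satisfy $|g_l|\ge|g_0|$.

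Each condition fails with probability below $0.1$. For the second, the direction of $(g_0,g_i)$ is uniform. For the third, the count is uniform on $\{0,\dots,n\}$. On $E$, (13) and Cauchy–Schwarz give

$$\sigma_t(x_0)^2\le\frac{30}{n},\qquad\sigma_t(x_{t+1})^2\ge\frac{\langle v_i,e_i\rangle^2}{m\,e_i^T(I+G_t)e_i}\ge\frac1{300m}.$$

A scaled family satisfies $H_t(x_{t+1})\ge\min\{1,\sigma_t(x_{t+1})/\sigma_t(x_0)\}\,H_t(x_0)$. If it is valid, (14) gives $H_t(x_{t+1})^2\ge c\min\{1,n/m\}$ with probability at least $0.45$.

For a general valid family, note that the posterior at $x_{t+1}$ is a single Gaussian. An interval shorter than its standard deviation has mass below $0.4$, so such an interval occurs with probability at most $1/6$. Hence $H_t(x_{t+1})^2\ge c/m$ with probability at least $0.7-1/6>0.45$.

In either case, the fraction of the $nm$ steps of the second pass that satisfy the bound has mean at least $0.45$. It is therefore at least $0.2$ with probability at least $0.3$. The two sums are then at least $c\min\{nm,n^2\}$ and $cn$, respectively. Since $n\asymp N_1^{d/(2r+d)}$, the proof is complete. $\blacksquare$

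## IV. Conclusion and Outlook

With unknown task correlations, adaptive sampling and a vanishing additive term, the worst-case order of the robust scaling factor is $(1+D)\ln N$. The upper bound holds for all $D$, and the lower bound matches it for $D$ up to a fixed power of $N$. The number of supplementary evaluations enters only through the logarithm. Using the band $\mathcal B_t$ directly attains the optimal worst-case cumulative squared width up to logarithms, which no scaled band can do.

The constants in the growth bounds have not been optimized, and no numerical study is reported. The lower bounds use specially constructed smooth kernels and query rules. The results here do not determine the exact order for the squared exponential kernel, for Matérn kernels with $r\ge1$, or for a particular acquisition function.

## Appendix

### Proof of Lemma 2

For $j\ge0$, partition the unit cube into at most $2^d(2^jM)^{d/\alpha}$ cells of side at most $(2^jM)^{-1/\alpha}$. Form $\mathcal I^j$ by choosing one point of $\mathcal X$ from each cell that meets $\mathcal X$, and put $\mathcal I_M=\mathcal I^0$.

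Each point of $\mathcal I^j$, $j\ge1$, has a parent in $\mathcal I^{j-1}$ within distance $2^{1-j}/M$ in the metric $\|\cdot\|_\infty^\alpha$. For each task, the increment of $Z$ along this link has standard deviation at most $2^{1-j}L/M$.

A standard normal variable exceeds $\lambda$ in absolute value with probability at most $e^{-\lambda^2/2}$. Require $|Z|\le b\sigma_Z$ on $\mathcal I^0$, and require every increment at level $j$ to be at most $b\sqrt{j+1}\,2^{1-j}L/M$ in absolute value. The total failure probability is at most

$$\sum_{j\ge0}u|\mathcal I^j|e^{-(j+1)b^2/2}\le\frac\kappa2\sum_{j\ge0}\big(2^{d/\alpha}e^{-b^2/2}\big)^j\le\kappa.$$

Follow the parents from a point of $\bigcup_j\mathcal I^j$ down to a point $\bar x\in\mathcal I^0$. Since $\sum_{j\ge1}2^{1-j}=2$ and $\sum_{j\ge1}2^{1-j}\sqrt{j+1}\le2\sqrt3<4$, statement (i) holds on this dense set. It extends to $\mathcal X$ because $Z$ is continuous and $\mathcal I^0$ is finite. Statement (ii) follows from (i), the bound on $\mathcal I^0$, and $\sigma_Z(\bar x,z)\le\sigma_Z(x,z)+2L/M$. $\blacksquare$
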